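# On the limits of extrapolation for the balancing method: a spectral inequality and a local square-root law

Claude

*Autonomous unpublished manuscript*

**Abstract**

The entropy model of a correspondence matrix is usually computed by the balancing (Sinkhorn) method. Suppose the cross ratios of the kernel are at most $\theta$. For large $\theta$, reducing the error in Hilbert's metric from $\varepsilon_0$ to $\varepsilon$ takes $N_{\rm bal}\sim\frac14\sqrt\theta\,\ln(\varepsilon_0/\varepsilon)$ sweeps in the worst case. We consider all methods that form affine combinations of balancing steps with bounded coefficients and start sufficiently close to the solution. For $\theta\to\infty$ and $\ln\theta\ll\ln(\varepsilon_0/\varepsilon)\ll\sqrt\theta$, the best of them needs $(1+o(1))\sqrt{N_{\rm bal}}$ sweeps in the worst case. The proof extends the Birkhoff–Hopf inequality to the whole spectrum: the nontrivial normalized singular values of a positive matrix satisfy $\sum_j\sigma_j^2/(1-\sigma_j^2)\le\sqrt\theta/2$. The constant $1/2$ is sharp, and a converse holds up to absolute constants.

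**Keywords:** entropy-linear programming, balancing method, Birkhoff–Hopf inequality, conjugate gradients, lower bounds.

## 1. Introduction

Gasnikov, Gasnikova, Nesterov and Chernov [1] solve entropy-linear programs by a fast gradient method (FGM) applied to a regularized dual. On the problem of computing a correspondence matrix they compare it with balancing, which is faster in their experiments. For balancing they give the estimate
$$N=O\big(\sqrt\theta\,E\big),\qquad E=\ln(\varepsilon_0/\varepsilon),\tag{1}$$
which comes from contraction in the Birkhoff–Hilbert metric [2–4]. We ask how far (1) can be improved by combining the two approaches, that is, by extrapolating balancing steps and gradient steps.

Several such methods exist: overrelaxation [5, 6], Newton's method with conjugate gradients [7, 8], and other accelerated variants [9]. Optimal overrelaxation or Chebyshev acceleration gives the local estimate $O(\theta^{1/4}E)$. Superlinear estimates for conjugate gradients of the type in [10] become useful here only after at least of order $\sqrt\theta$ steps. We know of no better dimension-free estimates in terms of $\theta$ for these methods. The recent lower bounds in [11] concern the unaccelerated iteration.

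One might expect $\theta^{1/4}E$ to be optimal, by analogy with strongly convex quadratic problems [12]. In fact the logarithm also goes under the square root. Near the solution, for $\theta\to\infty$ and $\ln\theta\ll E\ll\sqrt\theta$, the worst-case numbers of sweeps are as follows, up to a factor $1+o(1)$.

| Method | Sweeps |
|---|---|
| Balancing (classical) | $\frac14\theta^{1/2}E$ |
| Best extrapolation with coefficients fixed in advance (classical) | $\frac14\theta^{1/4}E$ |
| Best extrapolation with arbitrary bounded coefficients (this paper) | $\frac12\theta^{1/4}\sqrt E$ |

The last entry is exactly the square root of the first. Its lower bound holds even if the coefficients are chosen with full knowledge of the solution. Its upper bound is attained by a Newton step computed by conjugate gradients.

The main idea is that a positive matrix cannot have many slow modes. The Birkhoff–Hopf theorem bounds the relaxation time of the slowest mode by $O(\sqrt\theta)$. We show that the *sum* over all modes obeys a bound of the same order, in every dimension.

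Section 2 gives the basic example, and Section 3 defines the problem and the class of methods. Section 4 contains auxiliary results. The main results are proved in Section 5 and discussed in Section 6. Section 7 describes their limitations.

## 2. A city of districts

Consider $m$ districts. A trip inside a district is free, and all other trips have the same cost. The kernel is then proportional to $1+A\delta_{ik}$ for some $A>0$, and its largest cross ratio is $(1+A)^2$.

Given $s_1,\dots,s_m\in(0,1)$, put
$$a_i=\frac{s_i}{1-s_i},\qquad A=\sum_ia_i,\qquad x_{ik}\propto a_ia_k(1+A\delta_{ik}).\tag{2}$$
This is the correspondence matrix for populations $p_i\propto a_i(1+a_i)$. Normalizing its rows gives the stochastic matrix
$$U_{ik}=s_i\delta_{ik}+(1-s_i)\,a_k/A .$$
Near the solution, a sweep of balancing multiplies the error by $U^2$ to first order.

Take equal districts and $1+A=t=\sqrt\theta$. Then $U$ has the eigenvalue $\sigma=(t-1)/(t+m-1)$ with multiplicity $m-1$. The case $m=2$ shows that (1) is sharp. More districts give more slow modes, but each mode becomes faster:
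$$(m-1)\frac{\sigma^2}{1-\sigma^2}=\frac{(m-1)(t-1)^2}{m(2t+m-2)}\sim\frac t2\qquad(1\ll m\ll t).\tag{3}$$

Now let $s_1>\dots>s_m$. The vector with coordinates $(1-s_i)/(\sigma-s_i)$ is an eigenvector of $U$ with eigenvalue $\sigma$ whenever
$$\sum_i\frac{s_i}{\sigma-s_i}=A.\tag{4}$$
This equation has the root $1$ and one root in each interval $(s_{j+1},s_j)$. We can therefore shape the spectrum by choosing the populations, and this will give the sharp lower bound.

## 3. The problem of computing a correspondence matrix

Let $K$ be a positive matrix, possibly rectangular; in [1], $K_{ij}=\exp(-\alpha c_{ij})$. Let $p,q$ be positive probability vectors. We minimize $\sum x_{ij}\ln(x_{ij}/K_{ij})$ over nonnegative matrices with row sums $p$ and column sums $q$. The dual problem is
$$\varphi(\lambda,\mu)=\langle\lambda,p\rangle+\langle\mu,q\rangle-\ln\sum_{i,j}K_{ij}e^{\lambda_i+\mu_j}\to\max .$$
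Throughout, $\theta\ge1$ bounds the cross ratios:
$$K_{ij}K_{kl}\le\theta K_{il}K_{kj},\qquad t=\sqrt\theta,\qquad \tau=\frac{t-1}{t+1}.$$
This bound is preserved when rows or columns are rescaled or repeated.

Maximizing over one block of variables gives the maps
$$\Lambda(\mu)_i=\ln p_i-\ln\sum_jK_{ij}e^{\mu_j},\qquad \mathrm M(\lambda)_j=\ln q_j-\ln\sum_iK_{ij}e^{\lambda_i}.$$
Balancing iterates $S=\Lambda\circ\mathrm M$. Its fixed point $\lambda^*$ is unique up to an additive constant [4]. The *error* of $\lambda$ is $\operatorname{osc}(\lambda-\lambda^*)$, where $\operatorname{osc}y=\max y_i-\min y_i$. This is the Hilbert distance between $e^\lambda$ and $e^{\lambda^*}$. Work is counted in *sweeps*, each consisting of one product with $K$ and one with $K^T$.

Let $x$ be a positive matrix with total sum one, row sums $r$ and column sums $q$. With $D_r=\operatorname{diag}r$, put
$$U=D_r^{-1}x,\qquad V=D_q^{-1}x^T,\qquad Q=UV .$$
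Let $\mathcal H_r$ be the space $\{y:\langle r,y\rangle=0\}$ with the inner product $\langle y,z\rangle_r=\sum r_iy_iz_i$. On this space $Q$ is self-adjoint, with eigenvalues $\sigma_1^2\ge\sigma_2^2\ge\dots\ge0$. The $\sigma_j$ are the singular values of $D_r^{-1/2}xD_q^{-1/2}$ other than the leading value $1$, padded with zeros if necessary. Define
$$T(x)=\sum_j\frac{\sigma_j^2}{1-\sigma_j^2}.$$

**Lemma 1 (see [2, 3]).** *A positive row-stochastic matrix $U$ with cross ratios at most $\theta$ satisfies $\operatorname{osc}(Uy)\le\tau\operatorname{osc}y$.*

Suppose $x$ has cross ratios at most $\theta$. Summing the cross-ratio inequalities over $k,l$ gives
$$r_iq_j/\theta\le x_{ij}\le\theta\,r_iq_j.\tag{5}$$
Hence, for $y\in\mathcal H_r$,
$$\operatorname{osc}\big((I-Q)^{-1}y\big)\le t\operatorname{osc}y,\qquad \|y\|_r^2\le t\,\langle y,(I-Q)y\rangle_r,\qquad \operatorname{osc}(Qy)\le2t\|y\|_r.\tag{6}$$
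The first two inequalities follow from Lemma 1 and $(1-\tau^2)^{-1}\le t$. The third follows from $(Vy)_j^2\le\sum_iV_{ji}y_i^2\le\theta\|y\|_r^2$.

With a point $\lambda$ we associate the matrix $x^\lambda_{ij}=K_{ij}e^{\lambda_i+\mathrm M(\lambda)_j}$ and its $r,U,V,Q$.

**Lemma 2.** *The maps $\mathrm M$ and $\Lambda$ are nonexpansive for $\operatorname{osc}$. With $\mu=\mathrm M(\lambda)$, the vectors*
$$\mathrm M(\lambda+y)-\mu+Vy,\qquad \Lambda(\mu+y)-\Lambda(\mu)+Uy$$
*have oscillation at most $(\operatorname{osc}y)^2/8$. Consequently,*
$$\operatorname{osc}\big(S(\lambda+y)-S(\lambda)-Qy\big)\le(\operatorname{osc}y)^2/4 .$$

**Proof.** We have $\mathrm M(\lambda+y)_j-\mu_j=-\ln\sum_iV_{ji}e^{y_i}$, and similarly for $\Lambda$. For a probability vector $\nu$, the number $\ln\sum\nu_ie^{y_i}$ lies between $\min y_i$ and $\max y_i$. By Jensen's inequality and Hoeffding's lemma, it exceeds $\langle\nu,y\rangle$ by an amount in $[0,(\operatorname{osc}y)^2/8]$. Composing the two expansions gives the last claim. ●

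**Definition.** *Let $\lambda^0$ have error $\varepsilon_0$, and let $B\ge1$. An extrapolation with $N$ sweeps and bound $B$ is a process*
$$\mu^k=\mathrm M(\tilde\lambda^{k-1})+\eta^k,\qquad\lambda^k=\Lambda(\tilde\mu^k)+\zeta^k,\qquad k=1,\dots,N,$$
*with output $\tilde\lambda^N$. Here $\tilde\lambda^k$ is an affine combination of $\lambda^0,\dots,\lambda^k$, and $\tilde\mu^k$ is an affine combination of $\mu^1,\dots,\mu^k$. In each combination the absolute values of the coefficients sum to at most $B$. The corrections $\eta^k,\zeta^k$ have oscillation at most $B\varepsilon_0^2$.*

The coefficients and corrections may depend on the problem in any way. The corrections allow the class to include gradient and Newton steps (see Theorem 2 and Section 6).

## 4. Auxiliary results

Let $\mathcal P_N$ be the set of polynomials $P$ of degree at most $N$ with $P(1)=1$. The next lemma finds the exact worst case of conjugate gradients under a trace constraint. The superlinear estimates in [10] have the form $(CT/N)^N$, whereas we need the range $N\ll T$.

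**Lemma 3.** *Let $\Gamma=YY^T$, where $\|Y\|<1$ and $\operatorname{tr}\Gamma(I-\Gamma)^{-1}\le T$. Write $\|y\|_*^2=\langle y,(I-\Gamma)y\rangle$. Then for every $v$ and $N\ge1$,*
$$\min_{P\in\mathcal P_N}\|P(\Gamma)v\|_*\le\Big(\frac T{T+2N}\Big)^N\|v\|_* .$$
*For every $T>0$ and $N\ge1$, equality holds for some such $\Gamma$ and some $v\ne0$.*

**Proof.** Normalize $v$ so that $b=(I-\Gamma)v$ is a unit vector. The vectors $P(\Gamma)v$ fill the set $v-\mathcal K_N$, where $\mathcal K_N=\operatorname{span}(b,\dots,\Gamma^{N-1}b)$.

Put $\mathcal Y=\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix}$ and $f_1=(b,0)$. Orthonormalize $f_1,\mathcal Yf_1,\dots$ (the Golub–Kahan process). This gives a basis $f_1,\dots,f_d$ of an invariant subspace. In this basis $\mathcal Y$ is a tridiagonal matrix $J$ with zero diagonal and off-diagonal entries $\beta_k$. Let $G=(I-J)^{-1}$, so that $Gf_1=(v,Y^Tv)$.

Let $\mathcal E_k$ be the squared distance from $Gf_1$ to $\operatorname{span}(f_1,\dots,f_k)$ in the quadratic form of $I-\mathcal Y$. On a pair $(y,y')$ this form equals $\|y\|_*^2+\|y'-Y^Ty\|^2$. The first $2N$ Krylov vectors span $\mathcal K_N\oplus Y^T\mathcal K_N$. Thus the minimum in the lemma is zero if $d\le2N$. Otherwise
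$$\mathcal E_0=\|v\|_*^2,\qquad\mathcal E_{2N}=\min_{P\in\mathcal P_N}\|P(\Gamma)v\|_*^2 .$$

For $k<d$, let $y_k$ be the error vector realizing $\mathcal E_k$. The vector $(I-J)y_k$ is orthogonal to $f_1,\dots,f_k$ and lies in $\operatorname{span}(f_1,\dots,f_{k+1})$. Hence $y_k=c_kGf_{k+1}$ and $\mathcal E_k=c_k^2G_{k+1,k+1}$. Both $y_{k-1}$ and $y_k$ agree with $Gf_1$ in coordinate $k+1$, so $c_{k-1}G_{k,k+1}=c_kG_{k+1,k+1}$. Therefore
$$\mathcal E_k=\rho_k^2\,\mathcal E_{k-1},\qquad\rho_k^2=\frac{G_{k,k+1}^2}{G_{kk}G_{k+1,k+1}}<1 .$$

The inverse of the $2\times2$ block of $G$ on $\{k,k+1\}$ is a Schur complement of $I-J$. Since $J$ is tridiagonal, its off-diagonal entry is $-\beta_k$. Inverting the block explicitly gives
$$\gamma_k:=\frac{\rho_k^2}{1-\rho_k^2}=\beta_kG_{k,k+1}.$$
Odd powers of $J$ have zero trace, so
$$\sum_{k<d}\gamma_k=\tfrac12\operatorname{tr}(JG)=\tfrac12\sum_{l\ge1}\operatorname{tr}J^{2l}\le\sum_{l\ge1}\operatorname{tr}\Gamma^l\le T.\tag{7}$$
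The function $\ln\frac\gamma{1+\gamma}$ is increasing and concave. Hence $\prod_{k\le2N}\rho_k^2\le(T/(T+2N))^{2N}$, which proves the inequality.

For equality, take $d=2N+1$ and $\rho=\sqrt{T/(T+2N)}$. The positive definite matrix $(\rho^{|k-l|})_{k,l\le d}$ has a tridiagonal inverse. Rescale the inverse symmetrically to have unit diagonal, and call the result $I-J$. The spectrum of $J$ is symmetric about zero, so $\|J\|<1$. Let $Y$ be the block of $J$ with odd rows and even columns, and let $b$ be the first coordinate vector. Then every $\rho_k^2$ equals $\rho^2$, and (7) holds with equality. ●

Call a problem *$(N,h)$-hard* if it has a square kernel and uniform marginals, and there is a vector $v$ with $\operatorname{osc}v=1$ and the following property. For every $B$ and all sufficiently small $\varepsilon_0$, every extrapolation with $N$ sweeps and bound $B$, started at $\lambda^*+\varepsilon_0v$, has final error at least $h\varepsilon_0$.

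**Lemma 4.** *Let $x$ be a positive matrix with sum one and cross ratios at most $\theta$. Suppose that $h>0$, $v$ is not constant, and*
$$\operatorname{osc}(P(Q)v)\ge2h\operatorname{osc}v\quad\text{for all }P\in\mathcal P_N .$$
*Then there is an $(N,h)$-hard problem with cross ratios at most $\theta$.*

**Proof.** The vectors $v,Qv,\dots,Q^Nv$ are linearly independent modulo constants. Indeed, $I-Q$ is invertible modulo constants, so the factors vanishing at $1$ could be removed from an annihilating polynomial. This would give an annihilating element of $\mathcal P_N$. By this independence, $\min_P\operatorname{osc}(P(Q)v)$ is continuous under small changes of $x$.

The Hessian of $\varphi$ is nondegenerate modulo constants in each block. By the inverse function theorem, an arbitrarily small rescaling of rows and columns makes the marginals $r,q$ of $x$ rational. We choose it so that the hypothesis still holds with $3h/2$ in place of $2h$.

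Let $n$ be a common denominator. Split row $i$ into $nr_i$ equal rows and column $j$ into $nq_j$ equal columns. The new matrix is $n\times n$ and has uniform marginals. Its operator $Q$ acts on blockwise constant vectors as before. Take this matrix as $K$, so that $\lambda^*=0$ and $\mathrm M(0)=0$. Extend $v$ blockwise and normalize it to oscillation one.

Let $\varepsilon_0\le1$. Lemma 2 and induction on $k$ give
$$\tilde\mu^k=-\varepsilon_0V\hat P_{k}(Q)v+O(\varepsilon_0^2),\qquad\tilde\lambda^k=\varepsilon_0P_k(Q)v+O(\varepsilon_0^2),$$
with $\hat P_k\in\mathcal P_{k-1}$ and $P_k\in\mathcal P_k$. The remainders are measured in $\operatorname{osc}$. Their constants, and the coefficients of the polynomials, are bounded in terms of $B$ and $N$. Thus the final error is at least $\frac32h\varepsilon_0-C(B,N)\varepsilon_0^2$. ●

The last lemma is needed only for starting points far from the solution. Put
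$$F(\lambda)=\sum_jq_j\ln\sum_iK_{ij}e^{\lambda_i}-\langle p,\lambda\rangle,\qquad\delta(\lambda)=F(\lambda)-F(\lambda^*).$$
Up to a constant, $F=-\max_\mu\varphi$. It is convex, with gradient $r-p$ and Hessian $H=D_r(I-Q)$.

**Lemma 5.** *For every $\lambda$ the following hold.*

1. *$\delta(S\lambda)\le\delta(\lambda)\le\operatorname{osc}(\lambda-\lambda^*)$ and $\operatorname{osc}(S\lambda-\lambda^*)\le\ln\theta$.*
2. *If $\delta(\lambda)\le\theta^{-3}/8$, then $\operatorname{osc}(S\lambda-\lambda^*)\le4\theta^{3/2}\sqrt{\delta(\lambda)}$.*
3. *If $\operatorname{osc}y\le1$, then $\frac13y^THy\le F(\lambda+y)-F(\lambda)-\langle r-p,y\rangle\le y^THy$.*

**Proof.** Put $z=\lambda-\lambda^*$, with $\lambda^*$ shifted so that $\sum p_ie^{z_i}=1$. Let $V^*$ be the matrix $V$ at $\lambda^*$, and let $\omega=V^*e^z$. Then $\delta(\lambda)=\sum q_j\ln\omega_j-\langle p,z\rangle\le\operatorname{osc}z$. Each half-step maximizes $\varphi$ over a block, so $\delta(S\lambda)\le\delta(\lambda)$. The cross-ratio bound gives $\operatorname{osc}(\Lambda(\mu)-\Lambda(\mu'))\le\ln\theta$ for all $\mu,\mu'$. This proves part 1.

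For part 2, put $\Phi(\nu)=\min_c\sum_i\nu_i(e^{z_i-c}-1-z_i+c)$. This function is monotone and homogeneous in $\nu\ge0$. On probability vectors it equals $\ln\langle\nu,e^z\rangle-\langle\nu,z\rangle$. By (5) and Pinsker's inequality,
$$\delta(\lambda)=\sum_jq_j\Phi(V^*_{j\cdot})\ge\frac{\Phi(p)}\theta=\frac{\mathrm{KL}(p\,\|\,pe^z)}\theta\ge\frac1{2\theta}\Big(\sum_ip_i|e^{z_i}-1|\Big)^2 .$$
Using (5) again, $|\omega_j-1|\le u:=\theta\sqrt{2\theta\,\delta(\lambda)}\le1/2$. Hence
$$\operatorname{osc}(S\lambda-\lambda^*)\le\operatorname{osc}\ln\omega\le\ln\frac{1+u}{1-u}\le2.2\,u,$$
which proves part 2.

For part 3, note that $y^THy=\sum_jq_j\min_c\sum_iV_{ji}(y_i-c)^2$. Moving from $\lambda$ to $\lambda+sy$ changes each $V_{ji}$ by a factor in $[e^{-s},e^s]$. Now apply Taylor's formula, using $\int_0^1(1-s)e^{-s}ds>1/3$ and $\int_0^1(1-s)e^sds<1$. ●

## 5. Main results

**Theorem 1.** *(a) Every positive matrix $x$ with sum one and cross ratios at most $\theta$ satisfies*
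$$\sum_j\frac{\sigma_j^2}{1-\sigma_j^2}\le\frac{\sqrt\theta}2 .\tag{8}$$
*The constant $1/2$ cannot be reduced.*

*(b) Let $\sigma_1,\dots,\sigma_m\in(0,1)$ and $T=\sum\sigma_j^2/(1-\sigma_j^2)$. These numbers occur, with multiplicity, among the normalized singular values of a positive matrix with cross ratios at most $(10T+3)^2$.*

**Proof.** (a) Put $Y=D_r^{-1/2}xD_q^{-1/2}$, $\Gamma=YY^T$ and $w_i=\sqrt{\Gamma_{ii}}$. The eigenvalues of $\Gamma$ are $1,\sigma_1^2,\sigma_2^2,\dots$, and $\Gamma\sqrt r=\sqrt r$.

Let $y,y'$ be two rows of $Y$. The ratios $y_j/y'_j$ lie in some interval $[u,\theta u]$. Summing $(y_j-uy'_j)(\theta uy'_j-y_j)\ge0$ over $j$ gives
$$(1+\theta)u\langle y,y'\rangle\ge\|y\|^2+\theta u^2\|y'\|^2\ge2tu\|y\|\|y'\| .$$
This is the classical inequality of Cassels. Together with the Cauchy–Schwarz inequality it gives
$$w_iw_k/c\le\Gamma_{ik}\le w_iw_k,\qquad c=\frac{1+\theta}{2t}.$$
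Thus the symmetric matrix $Z=\Gamma-ww^T/c$ satisfies $0\le Z_{ik}\le(1-1/c)w_iw_k$. Moreover,
$$(I-Z)\sqrt r=\frac{\langle w,\sqrt r\rangle}c\,w .\tag{9}$$
The right side is strictly positive. So the spectral radius of $Z$ is less than one, and $(I-Z)^{-1}=\sum_{l\ge0}Z^l$ has nonnegative entries. Multiplying (9) by $w^T(I-Z)^{-1}$ gives $w^T(I-Z)^{-1}w=c$. Therefore
$$\operatorname{tr}Z(I-Z)^{-1}=\sum_{i,k}Z_{ik}\big[(I-Z)^{-1}\big]_{ik}\le(1-1/c)\,c=c-1 .$$

Let $z_1\ge\dots\ge z_n$ be the eigenvalues of $Z$. Since $\Gamma-Z$ has rank one, interlacing gives $\sigma_j^2\le z_j$ for $j<n$. Also $z_n>-1$, so $z_n/(1-z_n)>-1/2$. Hence $T(x)\le c-1/2\le t/2$. Sharpness follows from (3).

(b) Divide the indices into groups $g$, and write $s_g^2=\sum_{j\in g}\sigma_j^2$. Each $\sigma_j\ge1/2$ forms its own group. Pack the others greedily into groups with $1/4\le s_g^2<1/2$, leaving at most one group with $s_g<1/2$.

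Put $a_g=s_g/(1-s_g)$ and $A=\sum a_g$. For the three kinds of groups we have, respectively, $a_g\le3\sigma_j^2/(1-\sigma_j^2)$, $a_g\le5s_g^2$ and $a_g\le1$. Thus $A\le5T+1$.

Index the rows by pairs $(j,\xi)$ with $\xi=\pm1$. Index the columns by pairs $(g',\eta)$, where $g'$ is a group and $\eta\in\{\pm1\}^{g'}$. For $j\in g$, set
$$x_{(j,\xi),(g',\eta)}\propto\frac{a_g\sigma_j^2}{2s_g^2}\cdot\frac{a_{g'}}{2^{|g'|}}\cdot\begin{cases}1+A(1+\xi\eta_j),&g'=g,\\1,&g'\ne g.\end{cases}$$
The last factor lies in $[1,1+2A]$, so the cross ratios are at most $(10T+3)^2$. Before normalization, a row sum equals the first factor times $A(1+a_g)$. A column sum equals the second factor times $A(1+a_{g'})$.

For $j\in g$, let $v_j$ equal $\xi$ on the rows $(j,\xi)$ and zero elsewhere. Let $v_j'$ equal $\eta_j$ on the columns $(g,\eta)$ and zero elsewhere. Direct summation gives
$$Vv_j=(\sigma_j^2/s_g)\,v_j',\qquad Uv_j'=s_gv_j .$$
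Thus $Qv_j=\sigma_j^2v_j$. The $v_j$ have disjoint supports, so they are independent. ●

Now consider the following Newton step at a point $\lambda$, of the kind used in [7, 8]. Compute $S\lambda-\lambda$ and subtract a constant to obtain $b\in\mathcal H_r$. Apply $N$ steps of conjugate gradients in $\mathcal H_r$ to the system $(I-Q)z=b$, starting from zero. Return
$$\lambda^+=\lambda+b+Qz_N.\tag{10}$$
This costs $N+1$ sweeps, since $Qz_N$ is known from the residual. It does not use the value of $\theta$.

**Theorem 2.** *If $\lambda$ has error $\varepsilon_0\le\theta^{-1/2}$, then the error of (10) is at most*
$$\Big[\,2\theta^{3/4}\Big(1+\frac{4N}{\sqrt\theta}\Big)^{-N}+\frac{\sqrt\theta}4\,\varepsilon_0\Big]\varepsilon_0 .$$
*Moreover, $\lambda^+$ is the output of an extrapolation with $N+1$ sweeps and bound $\max\{4,t^N\}$.*

**Proof.** Let $v=\lambda^*-\lambda$ and $z^*=(I-Q)^{-1}b$. By Lemma 2, $\operatorname{osc}((I-Q)v-b)\le\varepsilon_0^2/4$. By (6), $\operatorname{osc}(z^*-v)\le t\varepsilon_0^2/4$. In particular, $\operatorname{osc}z^*\le2\varepsilon_0$ and $\|z^*\|_r\le\varepsilon_0$.

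Conjugate gradients give $z^*-z_N=P(Q)z^*$, where $P\in\mathcal P_N$ minimizes the energy norm. The matrix $x^\lambda$ has the same cross ratios as $K$. By Theorem 1(a), Lemma 3 applies on $\mathcal H_r$ with $T=t/2$. Together with (6) it gives
$$\operatorname{osc}(\lambda+z^*-\lambda^+)=\operatorname{osc}\big(QP(Q)z^*\big)\le2t^{3/2}(1+4N/t)^{-N}\varepsilon_0 .$$
The triangle inequality proves the error estimate.

For the last claim, put $\lambda^k=\lambda+z^*-Q^kz^*$. Then $\operatorname{osc}(\lambda^k-\lambda)\le4\varepsilon_0$, so Lemma 2 gives $\operatorname{osc}(\lambda^k-S\lambda^{k-1})\le4\varepsilon_0^2$. The point $\lambda^+$ is the combination of $\lambda^1,\dots,\lambda^{N+1}$ with the coefficients of $P$. The zeros of $P$ are Ritz values of $Q$ and lie in $[0,\tau^2]$. Hence the absolute values of its coefficients sum to at most $\big(\frac{1+\tau^2}{1-\tau^2}\big)^N\le t^N$. ●

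**Theorem 3.** *Let $\theta\ge16$ and $N\ge1$. There is an $(N,h)$-hard problem with cross ratios at most $\theta$ for*
$$h=\frac12\Big(1+\frac{20(N+1)}{\sqrt\theta-3}\Big)^{-(N+1)}.\tag{11}$$
*If $m=N+2\le\sqrt\theta/4$, there is also one for*
$$h=\theta^{-5}\Big(\frac{\sqrt\theta-2m}{\sqrt\theta+2m}\Big)^m.\tag{12}$$

**Proof.** For (11), take the extremal matrix of Lemma 3 for $N+1$ steps and $T=(t-3)/10$. Let $\sigma_j^2$ be its positive eigenvalues. If $P\in\mathcal P_N$, then $uP(u)$ belongs to $\mathcal P_{N+1}$ and vanishes at zero. Hence
$$\max_j|P(\sigma_j^2)|\ge\Big(\frac T{T+2N+2}\Big)^{N+1}=2h .$$
Realize these $\sigma_j$ as in the proof of Theorem 1(b), and put $v=\frac12\sum v_j$. Then $\operatorname{osc}v=1$ and $\operatorname{osc}(P(Q)v)=\max_j|P(\sigma_j^2)|$. Lemma 4 gives (11).

For (12) we use the city of Section 2.

*Choice of districts.* Put $\gamma=2m/t\le1/2$, $\beta=\sqrt{1-\gamma^2}$ and $R=\big(\frac{1+\gamma}{1-\gamma}\big)^m$. Let $\Omega(s)$ be the Chebyshev polynomial of degree $2m$ evaluated at $s/\beta$. Its zeros are $\pm s_i$, where
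$$s_i=\beta\cos\frac{(2i-1)\pi}{4m},\qquad i=1,\dots,m .$$
The identity $\Omega(\beta\cosh u)=\cosh2mu$ gives
$$\Omega(1)\le R,\qquad\sum_i\Big(\frac1{1-s_i}+\frac1{1+s_i}\Big)=\frac{\Omega'(1)}{\Omega(1)}\le\frac{2m}\gamma=t .$$
Define $x$ by (2). Then $1+A\le\sum_i(1-s_i)^{-1}\le t$, so the cross ratios are at most $\theta$. The nontrivial eigenvalues of $Q=U^2$ are $\sigma_1^2,\dots,\sigma_{m-1}^2$, where $\sigma_j\in(s_{j+1},s_j)$ solves (4).

*The roots stay away from the zeros of $\Omega$.* We have
$$s_m\ge\frac1{4m}\ge\frac1t,\qquad s_i-s_{i+1}=2\beta\sin\frac{i\pi}{2m}\sin\frac\pi{4m}\ge\frac1{2m^2}.$$
Let $s_i$ be the zero nearest to $\sigma_j$. Every other $s_l$ is at distance at least $1/(4m^2)$ from $\sigma_j$. So (4) gives $s_i/|\sigma_j-s_i|\le t+4m^3\le t^3$, and hence $|\sigma_j-s_i|\ge t^{-4}$.

Write $\sigma_j=\beta\cos\vartheta$. The distance $u$ from $\vartheta$ to the nearest zero of $\cos2m\vartheta$ satisfies $t^{-4}\le u\le\pi/(4m)$. Therefore
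$$|\Omega(\sigma_j)|=\sin2mu\ge t^{-4}.$$

*Interpolation.* There are $m-1=N+1$ nodes $\sigma_j^2$. Thus every $P\in\mathcal P_N$ satisfies
$$1=\sum_jL_jP(\sigma_j^2),\qquad L_j=\prod_{i\ne j}\frac{1-\sigma_i^2}{\sigma_j^2-\sigma_i^2}.$$
Interlacing and the bound $1-s_i^2\ge\gamma^2$ give
$$\prod_{i\ne j}(1-\sigma_i^2)\le\gamma^{-4}\prod_{i=1}^m(1-s_i^2),$$
$$\prod_{i\ne j}|\sigma_j^2-\sigma_i^2|\ge\prod_{i=2}^{m-1}|\sigma_j^2-s_i^2|\ge\prod_{i=1}^m|\sigma_j^2-s_i^2| .$$
Hence $|L_j|\le\gamma^{-4}\Omega(1)/|\Omega(\sigma_j)|\le t^8R/(2m)^4$. It follows that $\max_j|P(\sigma_j^2)|\ge t^{-8}/R$.

*The starting direction.* Let $v$ be the sum of the $m-1$ orthonormal eigenvectors of $Q$ in $\mathcal H_p$. Then
$$\operatorname{osc}(P(Q)v)\ge2\|P(Q)v\|_p\ge2t^{-8}/R .$$
Also $p_i\ge s_m/(A(1+A))\ge t^{-3}$, so $\operatorname{osc}v\le2\sqrt m\,t^{3/2}\le t^2$. Lemma 4 applies with $h=t^{-10}/R$, which is (12). ●

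Define $N^*(\theta,E)$ as the least $N$ for which there are $B$ and $\bar\varepsilon>0$ with the following property. For every problem with cross ratios at most $\theta$ and every start with error $\varepsilon_0\le\bar\varepsilon$, some extrapolation with $N$ sweeps and bound $B$ has final error at most $e^{-E}\varepsilon_0$.

**Corollary (square-root law).** *If $\theta\to\infty$, $E/\ln\theta\to\infty$ and $E/\sqrt\theta\to0$, then*
$$N^*(\theta,E)=\big(\tfrac12+o(1)\big)\,\theta^{1/4}\sqrt E .$$
*For all $\theta\ge16$ and $E\ge\ln\theta$, up to absolute constant factors,*
$$N^*(\theta,E)\asymp\theta^{1/4}\sqrt E+\frac E{\ln(2+E/\sqrt\theta)} .$$
*Both upper bounds are attained by (10).*

**Proof.** Suppose $N\to\infty$ and $N=o(t)$. The first term in brackets in Theorem 2 and the quantity (12) are both of the form
$$\exp\big(-(4+o(1))N^2/t+O(\ln\theta)\big).$$
Take $N$ near $(1\pm\eta)\frac12\sqrt{tE}$ for any fixed $\eta\in(0,1)$. Since extra sweeps can be ignored by a method, this proves the first claim.

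For the second, Theorem 2 shows that $N+1$ sweeps suffice when $N\ln(1+4N/t)\ge E+\ln(4\theta^{3/4})$. By (11), $N$ sweeps can suffice only if $N\ge1$ and $(N+1)\ln(1+80(N+1)/t)\ge E-\ln2$. Both right sides are of order $E$. Solving separately for $E\le t$ and $E>t$ gives the stated order. ●

The upper bound extends to an arbitrary start at an additive cost. For this we use trust regions in the maximum norm, an idea taken from [13, 14].

**Theorem 4.** *Given $\theta\ge16$ and $\varepsilon\in(0,1)$, a point with error at most $\varepsilon$ can be computed from any start in*
$$O\Big(\theta^{1/4}\big(\ln^2\theta+\sqrt{\ln(1/\varepsilon)}\big)+\ln(1/\varepsilon)\Big)$$
*sweeps.*

**Proof.** After one balancing step, both the error and $\delta$ are at most $\ln\theta$. At a point $\lambda$ with error at most $\ln\theta$, consider the problem
$$\Psi(z)=\langle r-p,z\rangle+z^THz\to\min,\qquad z\in\mathcal H_r,\quad\operatorname{osc}z\le1 .$$
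Let $y=(\lambda^*-\lambda)/\ln\theta$, shifted into $\mathcal H_r$. By Lemma 5 and convexity,
$$\Psi^*\le\Psi(y/3)\le\tfrac13\big(F(\lambda+y)-F(\lambda)\big)\le-\frac{\delta(\lambda)}{3\ln\theta}.$$

In $\mathcal H_r$ the gradient of $\Psi$ is $2$-Lipschitz. By (6) and optimality, the minimizer satisfies $\|z^*\|_r^2\le t|\Psi^*|$. After $k$ steps from zero, the projected FGM has objective error at most $4\|z^*\|_r^2/(k+1)^2$ [15]. So $O(\sqrt t)$ sweeps give a feasible $z$ with $\Psi(z)\le\Psi^*/2$. The projections do not involve $K$.

Replace $\lambda$ by $S(\lambda+z)$. By Lemma 5, the error remains at most $\ln\theta$, and $\delta$ is multiplied by at most $1-1/(6\ln\theta)$. After $O(\ln^2\theta)$ rounds, $\delta\le\theta^{-5}/16$. One more balancing step makes the error at most $1/\theta$.

Now suppose the error is at most $d/t$, where $d\le1/t$. Apply (10) with the least $N$ such that $2\theta^{3/4}(1+4N/t)^{-N}\le d/2$. Then $N=O\big(\sqrt{t\ln(1/d)}+\ln(1/d)\big)$, and the new error is at most $d^2/t$. Start from $d=1/t$ and repeat until $d\le\varepsilon$. Since $\ln(1/d)$ doubles at each step, the costs sum geometrically. ●

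## 6. Discussion of the main results

**Methods covered by Theorem 3.** Replacing $K$ by $x^{\lambda^0}$ moves the start to $\lambda=\mu=0$, as in [1], with $\mathrm M(0)=0$. The cross ratios do not change. For uniform marginals,
$$n\nabla_\lambda\varphi(\lambda,\mu)=\Lambda(\mu)-\lambda+\text{const}+O\big(\operatorname{osc}^2(\Lambda(\mu)-\lambda)\big),$$
and similarly for $\mu$. So near the solution a gradient step is an affine combination with a second-order correction. Tikhonov regularization adds a multiple of $\lambda^0-\lambda$.

The lower bounds therefore apply to the regularized FGM of [1], with any fixed parameters. They also apply to overrelaxation. They apply to Anderson mixing and conjugate gradient variants whenever their coefficients stay bounded as $\varepsilon_0\to0$.

**Adaptation is necessary.** If the coefficients do not depend on $K$, neither does the polynomial $P_N$ in the proof of Lemma 4. Two equal districts realize every eigenvalue in $(0,\tau^2]$. By Chebyshev's theorem, some such problem has a local reduction factor of at least
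$$\Big(\frac{\theta^{1/4}-1}{\theta^{1/4}+1}\Big)^{2N}.$$
Chebyshev acceleration followed by one balancing step attains this up to a power of $\theta$, by (6). This gives the middle row of the table in Section 1. Adapting the coefficients thus saves a factor of about $\sqrt E/2$.

**What (8) adds to the Birkhoff–Hopf inequality.** It bounds every singular value:
$$\sigma_j^2\le\frac{\sqrt\theta}{\sqrt\theta+2j}.$$
Dividing the bound $\sum\sigma_j^2=O(\sqrt\theta)$ by the spectral gap would give only $T=O(\theta)$. Lemma 3 would then yield $\sqrt{\theta E}$ in place of $\theta^{1/4}\sqrt E$.

Nor does (8) follow from projective contraction alone. On the Lorentz cone, the map $(y_0,y)\mapsto(y_0,\tau y)$ has projective diameter $\ln\theta$, yet its eigenvalue $\tau$ can have any multiplicity.

**Eigenvalues of positive matrices.** Let $K$ be any positive square matrix with cross ratios at most $\theta$. Let $\varrho$ be its Perron root and $\kappa_j$ its other eigenvalues. Hopf's inequality [3] says that $|\kappa_j|\le\tau\varrho$. Theorem 1 gives
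$$\sum_j\frac{|\kappa_j|^2}{\varrho^2-|\kappa_j|^2}\le\frac{\sqrt\theta}2 .\tag{13}$$

To see this, let $u,v$ be left and right Perron vectors with $\langle u,v\rangle=1$, and put $x=D_uKD_v/\varrho$. Both marginals equal $r=(u_iv_i)$. The matrix $D_r^{-1/2}xD_r^{-1/2}$ is similar to $K/\varrho$, and both it and its transpose fix $\sqrt r$. Restrict it to the orthogonal complement of $\sqrt r$. Weyl's theorem [16] gives $\sum f(|\kappa_j|/\varrho)\le\sum f(\sigma_j)$ whenever $f(e^s)$ is convex and increasing in $s$. The choice $f(\sigma)=\sigma^2/(1-\sigma^2)$ gives (13).

## 7. Concluding remarks

The lower bounds are local and concern extrapolation. The required smallness of $\varepsilon_0$ depends on $B$, $N$ and $\theta$. This is enough to rule out a better estimate of the form (1) within the class, because such an estimate depends only on the ratio $\varepsilon_0/\varepsilon$.

We make no claim about methods that inspect the entries of $K$, as in [13, 14], or that build a preconditioner from products with vectors, as in [17]. Our examples are easy for a method that recognizes the districts.

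All estimates assume exact arithmetic and count only products with the kernel. We do not know whether the additive term $\theta^{1/4}\ln^2\theta$ in Theorem 4 can be removed by a method of the same kind. We have also not determined the exact constant in $N^*(\theta,E)$ when $E$ is comparable to $\sqrt\theta$.

## References

1. *Gasnikov A.V., Gasnikova E.V., Nesterov Yu.E., Chernov A.V.* On efficient numerical methods for solving entropy-linear programming problems (in Russian) // arXiv:1410.7719.
2. *Birkhoff G.* Extensions of Jentzsch's theorem // Trans. Amer. Math. Soc. 1957. V. 85. P. 219–227.
3. *Hopf E.* An inequality for positive linear integral operators // J. Math. Mech. 1963. V. 12. P. 683–692.
4. *Franklin J., Lorenz J.* On the scaling of multidimensional matrices // Linear Algebra Appl. 1989. V. 114. P. 717–735.
5. *Thibault A., Chizat L., Dossal C., Papadakis N.* Overrelaxed Sinkhorn–Knopp algorithm for regularized optimal transport // Algorithms. 2021. V. 14. Art. 143.
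6. *Lehmann T., von Renesse M.-K., Sambale A., Uschmajew A.* A note on overrelaxation in the Sinkhorn algorithm // Optim. Lett. 2022. V. 16. P. 2209–2220.
7. *Knight P.A., Ruiz D.* A fast algorithm for matrix balancing // IMA J. Numer. Anal. 2013. V. 33. P. 1029–1047.
8. *Brauer C., Clason C., Lorenz D., Wirth B.* A Sinkhorn–Newton method for entropic optimal transport // arXiv:1710.06635.
9. *Chen L., Xu Z.* Accelerating Sinkhorn for entropy-regularized optimal transport // arXiv:2605.30267.
10. *Winther R.* Some superlinear convergence results for the conjugate gradient method // SIAM J. Numer. Anal. 1980. V. 17. P. 14–17.
11. *He K.* Global Sinkhorn convergence and spectral stability of matrix scaling // arXiv:2611.08963.
12. *Nemirovsky A.S., Yudin D.B.* Problem complexity and method efficiency in optimization. Wiley, 1983.
13. *Cohen M.B., Mądry A., Tsipras D., Vladu A.* Matrix scaling and balancing via box constrained Newton's method and interior point methods // FOCS, 2017.
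14. *Allen-Zhu Z., Li Y., Oliveira R., Wigderson A.* Much faster algorithms for matrix scaling // FOCS, 2017.
15. *Beck A., Teboulle M.* A fast iterative shrinkage-thresholding algorithm for linear inverse problems // SIAM J. Imaging Sci. 2009. V. 2. P. 183–202.
16. *Weyl H.* Inequalities between the two kinds of eigenvalues of a linear transformation // Proc. Nat. Acad. Sci. USA. 1949. V. 35. P. 408–411.
17. *Jambulapati A., Li J., Musco C., Shiragur K., Sidford A., Tian K.* Structured semidefinite programming for recovering structured preconditioners // arXiv:2310.18265.
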